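# A Short Complexity Proof for a Wide-Neighborhood Predictor-Corrector Algorithm for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Pirhaji, Mansouri and Zangiabadi proved that their predictor-corrector algorithm for monotone linear complementarity problems, started at a strictly feasible point of the Ai–Zhang neighborhood $\mathcal N(\tau,\beta)$ with $0<\beta\le\frac16$ and $0<\tau\le\frac18$, reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt n\log\varepsilon^{-1})$ iterations. We give a short, self-contained proof under the same assumptions. The predictor requires no step-length estimate, and a bound on one scalar controls both the gap and the centrality after the corrector. The proof also lowers the constant in the iteration bound from $4/(\beta\tau)$ to $2/\sqrt{\beta\tau}$.

**Keywords** Monotone linear complementarity problem · Wide neighborhood · Predictor-corrector algorithm · Iteration bound

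**Mathematics Subject Classification** 90C33 · 90C51

## 1 Introduction

A linear complementarity problem (LCP) asks for two orthogonal nonnegative vectors related by a given affine map. Monotone LCPs contain the optimality conditions of linear and convex quadratic optimization [1], and interior-point methods solve them in polynomial time, as Kojima et al. [2] showed.

The classical $O(\sqrt n\log\varepsilon^{-1})$ bounds, including that of Mizuno et al. [3] for a predictor-corrector method, use narrow neighborhoods of the central path. Ai and Zhang [4] reached the same bound in a wide neighborhood by treating the positive and negative parts of the Newton right-hand side separately. Potra [5] carried their approach over to sufficient LCPs, and Liu et al. [6] developed a Mehrotra-type version. For linear optimization, Ma and Liu [7] placed the affine scaling direction in the corrector step. Pirhaji et al. [8] adapted this idea to monotone LCPs. Recently, Ma et al. [9, Sect. 4.2] gave a simple analysis of a different method for sufficient LCPs, which stays in a narrow neighborhood.

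In this paper, we reprove the main result of [8], which is Lemma 4.10 there. The original proof uses three propositions from [4], three lemmas on the predictor and three on the corrector. Ours uses one quantitative lemma, together with a continuity argument for the line searches. The simplification has three sources.

1. The predictor only needs to avoid increasing the gap, so its quantitative analysis can be removed.
2. A corrector with step $\alpha$ multiplies the products $x_is_i$ and their mean by the same factor $1-\alpha$, up to a remainder. In [8], the gap is estimated first and that estimate is fed into a second one for centrality. We keep the common factor, which drops out of the centrality estimate. Both conclusions then follow from one bound on the mean $\sigma$ of the remainder.
3. Positivity of the new point follows from the signs of a sum and a product, so no lemma about intermediate points is needed.

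The second observation also permits a longer step. For $\beta=\frac16$ and $\tau=\frac18$, the coefficient of $\sqrt n\log\varepsilon^{-1}$ falls from $192$ to $8\sqrt3<14$.

Several ingredients are borrowed. The bound (4.2) on the second-order term is a version of [4, Proposition 3.5] and [8, Lemma 4.7], and its derivation from $4ab\le(a+b)^2$ is classical; see [3]. Steps of order $\sqrt{\beta\tau/n}$ appear in [4]. The sign argument is known from short-step methods; see, for example, Mehlhorn and Saxena [10]. We prove everything that we use.

Section 2 introduces the neighborhood and the Newton system, and Sect. 3 states the algorithm. The proof is in Sect. 4, and Sect. 5 concludes. For numerical experiments with the algorithm, we refer to [8].

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm. Products, powers and inequalities of vectors are taken componentwise, as are $u^+:=\max\{u,0\}$ and $u^-:=\min\{u,0\}$.

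## 2 The Preliminary

Let $q\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ satisfy $u^TMu\ge0$ for all $u\in\mathbb R^n$. The monotone LCP is the system

$$
s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{2.1}
$$

Its strictly feasible set is $\mathcal F^0:=\{(x,s): s=Mx+q,\ x>0,\ s>0\}$. We call $x^Ts$ the gap of $(x,s)$ and put $\mu:=x^Ts/n$. For $\tau,\beta\in(0,1)$, the neighborhood of Ai and Zhang is

$$
\mathcal N(\tau,\beta):=\left\{(x,s)\in\mathcal F^0:\ \|(\tau\mu e-xs)^+\|\le\beta\tau\mu\right\}. \tag{2.2}
$$

No component of a vector exceeds its norm. Hence any pair satisfying the inequality in (2.2), whether or not it lies in $\mathcal F^0$, also satisfies

$$
xs\ge(1-\beta)\tau\mu e. \tag{2.3}
$$

The Newton system at $(x,s)\in\mathcal F^0$ with right-hand side $r$ is

$$
\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=r. \tag{2.4}
$$

This square system is nonsingular, since for $r=0$ the relation $0\le\Delta x^T\Delta s=-\sum_i(s_i/x_i)\Delta x_i^2$ forces $\Delta x=\Delta s=0$. Its solution is linear in $r$ and satisfies

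$$
(x+\Delta x)(s+\Delta s)=xs+r+\Delta x\Delta s,\qquad e^T(\Delta x\Delta s)\ge0. \tag{2.5}
$$

## 3 The Wide-Neighborhood Predictor-Corrector Algorithm

We recall the algorithm of [8]. Given $(x,s)\in\mathcal N(\tau,\beta)$, let $(\Delta x^-,\Delta s^-)$ solve (2.4) with $r=(\tau\mu e-xs)^-$. The predictor searches the segment

$$
(x(\alpha),s(\alpha)):=(x,s)+\alpha(\Delta x^-,\Delta s^-) \tag{3.1}
$$

by solving

$$
\min\left\{x(\alpha)^Ts(\alpha):\ 0<\alpha\le1,\ (x(\alpha),s(\alpha))\in\mathcal N(\tau,2\beta)\right\}. \tag{3.2}
$$

Denote the resulting point by $(\hat x,\hat s)$, and put $\hat\mu:=\hat x^T\hat s/n$. At this point, let $(\Delta x^+,\Delta s^+)$ and $(\Delta x^a,\Delta s^a)$ solve (2.4) with $r=(\tau\hat\mu e-\hat x\hat s)^+$ and $r=-\hat x\hat s$, respectively. The corrector searches the segment

$$
(\hat x(\alpha),\hat s(\alpha)):=(\hat x,\hat s)+(\Delta x^+,\Delta s^+)+\alpha(\Delta x^a,\Delta s^a) \tag{3.3}
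$$

by solving

$$
\min\left\{\hat x(\alpha)^T\hat s(\alpha):\ 0<\alpha\le1,\ (\hat x(\alpha),\hat s(\alpha))\in\mathcal N(\tau,\beta)\right\}. \tag{3.4}
$$

A step is called *admissible* if it satisfies the constraints of the search in question.

**Algorithm 1** (Pirhaji, Mansouri and Zangiabadi [8])

- **Step 0** Choose $\varepsilon>0$, $0<\beta\le\frac16$, $0<\tau\le\frac18$ and $(x^0,s^0)\in\mathcal N(\tau,\beta)$. Put $k=0$.
- **Step 1** Stop if $(x^k)^Ts^k\le\varepsilon$.
- **Step 2** Starting from $(x,s)=(x^k,s^k)$, obtain $(\hat x,\hat s)$ from (3.2), and then obtain $(x^{k+1},s^{k+1})$ from (3.4).
- **Step 3** Increase $k$ by one and return to Step 1.

One case is left implicit in [8]. Since $\mathcal F^0$ need not be closed, a search may have no minimizer. For example, if $n=1$, $M=0$ and $q=1$, then $\hat x(\alpha)=(1-\alpha)\hat x$, and the admissible steps in (3.4) form the interval $(0,1)$. Lemma 4.2 shows that a minimizer can be missing only if the segment contains an exact solution of (2.1). In that case, we return the solution and stop.

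## 4 Convergence Analysis

Throughout this section, $0<\beta\le\frac16$ and $0<\tau\le\frac18$. The first lemma contains the whole quantitative argument.

**Lemma 4.1** *Let $(\hat x,\hat s)\in\mathcal N(\tau,2\beta)$ and $\alpha=\sqrt{\beta\tau/n}$. Then*

$$
(\hat x(\alpha),\hat s(\alpha))\in\mathcal N(\tau,\beta)
\qquad\text{and}\qquad
\hat x(\alpha)^T\hat s(\alpha)\le\left(1-\frac\alpha2\right)\hat x^T\hat s .
$$

*Proof* We drop the hats and write the new point as $(x',s')=(x+\Delta x,s+\Delta s)$, with $\mu':=x'^Ts'/n$. Put

$$
\delta:=\beta\tau,\qquad w:=xs,\qquad p:=(\tau\mu e-w)^+,\qquad h:=\Delta x\Delta s,
$$

and note that $\alpha\le\sqrt\delta<\frac16$. By linearity, $(\Delta x,\Delta s)$ solves (2.4) with $r=p-\alpha w$. Thus (2.5) gives

$$
x's'=(1-\alpha)w+p+h,\qquad \mu'=(1-\alpha)\mu+\sigma,\qquad \sigma:=\frac{e^T(p+h)}n\ge0. \tag{4.1}
$$

We first bound $\sigma$. By the hypothesis and (2.3), we have $\|p\|\le2\delta\mu$ and $w\ge(1-2\beta)\tau\mu e\ge4\delta\mu e$. Moreover,

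$$
4wh=4(s\Delta x)(x\Delta s)\le(p-\alpha w)^2\le p^2+\alpha^2w^2 .
$$

Divide by $4w$ and sum over the components where $h$ is positive. Since $e^Th\ge0$, we obtain

$$
\|h^-\|_1\le\|h^+\|_1\le\frac14\left(\frac{\|p\|^2}{4\delta\mu}+\alpha^2n\mu\right)\le\frac{\delta\mu}2 . \tag{4.2}
$$

The Cauchy–Schwarz inequality now yields

$$
\sqrt n\,\sigma\le\|p\|+\|h^+\|_1\le\frac52\,\delta\mu. \tag{4.3}
$$

*Gap.* As $\delta/\sqrt n=\alpha\sqrt\delta<\alpha/6$, inequality (4.3) gives $\sigma\le\alpha\mu/2$. Hence $\mu'\le(1-\alpha/2)\mu$.

*Centrality.* Since $(1-\alpha)(\tau\mu e-w)\le p$, the identities (4.1) give

$$
\tau\mu'e-x's'=(1-\alpha)(\tau\mu e-w)-p+\tau\sigma e-h\ \le\ \tau\sigma e-h^- .
$$

The last vector is nonnegative. Therefore, by (4.2) and (4.3),

$$
\|(\tau\mu'e-x's')^+\|\le\tau\sqrt n\,\sigma+\|h^-\|_1\le\left(\frac5{16}+\frac12\right)\delta\mu<\frac56\,\delta\mu\le\delta\mu', \tag{4.4}
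$$

where the last step uses $\mu'\ge(1-\alpha)\mu\ge\frac56\mu$.

*Feasibility.* By (4.4) and (2.3), $x's'>0$, so $x_i'$ and $s_i'$ have the same sign for each $i$. This sign is positive because $sx'+xs'=(2-\alpha)w+p>0$. Finally, $s'=Mx'+q$ by (2.4). $\square$

The next lemma checks that the two searches can be carried out.

**Lemma 4.2** *Let $(x,s)\in\mathcal N(\tau,\beta)$ and $(\hat x,\hat s)\in\mathcal N(\tau,2\beta)$. Then some admissible step in (3.2) gives a gap smaller than $x^Ts$. Moreover, each of (3.2) and (3.4) has a minimizer, unless its segment contains a solution of (2.1).*

*Proof* The point $(x,s)$ satisfies the inequalities defining $\mathcal N(\tau,2\beta)$ strictly, so every small $\alpha>0$ is admissible in (3.2). The derivative of the gap at $\alpha=0$ is

$$
e^T(\tau\mu e-xs)^-\le e^T(\tau\mu e-xs)=-(1-\tau)n\mu<0.
$$

This proves the first claim.

In both searches, some admissible step gives a smaller gap than $\alpha=0$ does. For (3.4), this follows from Lemma 4.1, since the gap at $\alpha=0$ is at least $\hat x^T\hat s$ by (2.5). A minimizing sequence of steps therefore has a limit point in $(0,1]$. The corresponding pair is nonnegative and satisfies both the linear equation in (2.1) and the neighborhood inequality. If its gap is zero, it solves (2.1). Otherwise, (2.3) places it in $\mathcal F^0$, and the limit step is a minimizer. $\square$

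### 4.1 Complexity Analysis

We can now prove the main result. Write $\mu_k:=(x^k)^Ts^k/n$.

**Theorem 4.3** *Let (2.1) be monotone, and let $0<\beta\le\frac16$, $0<\tau\le\frac18$ and $(x^0,s^0)\in\mathcal N(\tau,\beta)$. Then Algorithm 1 is well defined. Each iteration either returns an exact solution or produces $(x^{k+1},s^{k+1})\in\mathcal N(\tau,\beta)$ with*

$$
\mu_{k+1}\le\left(1-\frac12\sqrt{\frac{\beta\tau}n}\right)\mu_k. \tag{4.5}
$$

*Consequently, for $0<\varepsilon<(x^0)^Ts^0$, the algorithm stops at a feasible pair with gap at most $\varepsilon$ within*

$$
\left\lceil 2\sqrt{\frac n{\beta\tau}}\,\log\frac{(x^0)^Ts^0}{\varepsilon}\right\rceil
$$

*iterations. For fixed $\beta$ and $\tau$, this is $O(\sqrt nL)$ with $L=\log\big((x^0)^Ts^0/\varepsilon\big)$.*

*Proof* Suppose that $(x^k,s^k)\in\mathcal N(\tau,\beta)$ and that the iteration does not return an exact solution. By Lemma 4.2, both searches have minimizers and $\hat\mu\le\mu_k$. By Lemma 4.1, the step $\alpha=\sqrt{\beta\tau/n}$ is admissible in (3.4). The minimizer does at least as well as this step, so $\mu_{k+1}\le(1-\alpha/2)\hat\mu$, which proves (4.5). By induction, $\mu_k\le\exp(-k\alpha/2)\,\mu_0$, and the iteration bound follows. $\square$

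In the relative form used in [8, Lemma 4.10], every iterate with $k\ge2\sqrt{n/(\beta\tau)}\log\varepsilon^{-1}$ satisfies $\mu_k\le\varepsilon\mu_0$. The threshold obtained there is $\frac{4\sqrt n}{\beta\tau}\log\varepsilon^{-1}$, which is larger by the factor $2/\sqrt{\beta\tau}\ge8\sqrt3$.

## 5 Concluding Remarks

We have derived the complexity theorem of [8], for its full range of parameters and with a smaller constant, from the identities (4.1) and the bounds (4.2) and (4.3).

The proof also shows that exact line searches are unnecessary. The predictor may be replaced by any rule that ends in $\mathcal N(\tau,2\beta)$ without increasing the gap, or it may be skipped. The corrector may use the step $\sqrt{\beta\tau/n}$, or any admissible step whose gap is no larger. Under the assumptions of Theorem 4.3, all these variants satisfy (4.5).
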